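# SOFTMAX INTERPOLATION: A SHORT PROOF OF THE FINAL-ITERATE GUARANTEE FOR ITERATIVE Q-GUIDED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen diffusion model can be steered by drawing several candidates at each denoising step and choosing among them with accumulated Q-scores. The main theorem of IQ-Diff (Anonymous, 2026) gives two guarantees for this sampler when the scores are inexact. One update loses at most a quadratic amount in the score error. After $K$ updates, the sampler is within $O(1/K)$ of the best selector, up to explicit error terms. We give a short proof with the same assumptions and constants. We join consecutive selection rules by a softmax path and prove one inequality along it. At the start of the path, this inequality gives the first guarantee, and integrating it leads to the second. The proof needs no KL divergence, Pinsker inequality, three-point identity, or optimal comparator.

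## 1 INTRODUCTION

Diffusion models generate a sample through a sequence of random denoising steps (Ho et al., 2020). A sampler can favor a downstream reward without retraining the model if it draws several proposals at each step and keeps a promising one. IQ-Diff (Anonymous, 2026) learns this choice in rounds. Each round estimates the action values of the current sampler and adds them to the logits used for selection.

Two effects complicate the analysis. An inaccurate estimate can move probability toward a worse candidate. Moreover, every update changes the values that the next round must estimate. A guarantee for the returned sampler must therefore bound both the damage done by one update and the progress made by many. We obtain the two bounds from **one inequality along the path between consecutive selection rules**.

### 1.1 Background and Contributions

With exact values, the update is softmax natural policy gradient. Its $O(1/K)$ rate is due to Agarwal et al. (2021). Xiao (2022) extends the argument to policy mirror descent, and Jonckheere et al. (2025) and Barua & Khodadadian (2026) treat finite horizons. Anonymous (2026) adapts the mirror-descent proof to random candidate tuples and inexact scores. That is the only earlier proof of the full statement known to us.

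We keep the outline of Agarwal et al.: control one update, sum over updates, and pass to the last iterate. We carry it out using the continuous-time view of exponential weights (Sorin, 2009; Kwon & Mertikopoulos, 2017). Along the path, the true value changes at a rate proportional to the covariance of learned and true scores. Polarization bounds this covariance below in terms of the error alone, and the resulting estimate serves both halves of the theorem.

The contributions are:

- **A short proof at full strength.** We recover both conclusions of Theorem 1 of Anonymous (2026), for every step size and with identical constants. The whole argument is equation (5) together with Appendix B.1. It invokes no outside lemma.
- **An explanation of the constant.** The polarization identity identifies the most harmful score error. This gives an example showing that the factor $1/16$ in the one-update bound is optimal.

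Section 5 compares the proofs, and Appendix A gives further attribution.

## 2 PRELIMINARIES

### 2.1 Denoising with Finitely Many Candidates

A state $s_h=(x_h,h,c)$ consists of a sample, the number $h\in\{0,\dots,H\}$ of remaining steps, and a context. For $h\ge1$, a frozen proposal $\pi_0(\cdot\mid s_h)$ generates a tuple $\mathcal C=(a^{(1)},\dots,a^{(N)})$. Choosing index $j$ leads to the state $s^{(j)}=(a^{(j)},h-1,c)$. At $h=0$, the process stops and pays $R(x_0;c)$.

A *selector* $\pi$ is a measurable, possibly randomized rule that chooses $j$ from the current state and tuple. Write $J(\pi)$ for its expected reward and $J_N^\star=\sup_\pi J(\pi)$.

### 2.2 Accumulated Scores and Their Values

Fix the learned functions $Q_{\phi_0},\dots,Q_{\phi_{K-1}}$ and a step size $\rho>0$. At a given state and tuple, put $f_k(j)=Q_{\phi_k}(s_h,a^{(j)})$. The IQ-Diff selector $\widehat\pi_k$ uses the probabilities

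$$
p_0(j)=\frac1N,\qquad p_{k+1}(j)\propto p_k(j)\,e^{\rho f_k(j)}. \tag{1}
$$

Let $V_k(s)$ be the expected reward of $\widehat\pi_k$ started at $s$. The true action values of the candidates, and their mean under $p_k$, are

$$
q_k(j)=Q_h^{\widehat\pi_k}(s_h,a^{(j)})=V_k(s^{(j)}),\qquad v_k=\langle p_k,q_k\rangle. \tag{2}
$$

Here $\langle p,q\rangle=\sum_jp(j)q(j)$, and we suppress the dependence of $f_k,p_k,q_k,v_k$ on the state and tuple. Conditioning on the first decision gives

$$
V_k(s_0)=R(x_0;c),\qquad V_k(s_h)=\mathbb E_{\mathcal C\mid s_h}[v_k]\quad(h\ge1). \tag{3}
$$

In particular, $J(\widehat\pi_k)=\mathbb E[V_k(s_H)]$.

## 3 METHODOLOGY

### 3.1 A Path Between Consecutive Rules

Hold the state and tuple fixed, and apply a fraction $t\in[0,1]$ of update $k$:

$$
p_{k+t}(j)=\frac{p_k(j)\,e^{t\rho f_k(j)}}{\sum_r p_k(r)\,e^{t\rho f_k(r)}}. \tag{4}
$$

The endpoints are exactly $p_k$ and $p_{k+1}$, so the path introduces no discretization error. Taking logarithms and differentiating gives

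$$
\frac{d}{dt}\log p_{k+t}(j)=\rho\big(f_k(j)-\langle p_{k+t},f_k\rangle\big). \tag{5}
$$

### 3.2 Two Uses of the Derivative

Multiplying (5) by $p_{k+t}(j)q_k(j)$ and summing over $j$ expresses the derivative of $\langle p_{k+t},q_k\rangle$ as a covariance. This controls the loss in one update.

Integrating (5) controls the progress over many updates. A candidate that keeps scoring above the mean gains probability exponentially. Its probability starts at $1/N$, so it can grow by a factor of at most $N$.

## 4 THEORETICAL RESULTS

The assumptions and theorem below are those of Anonymous (2026), in the notation of Section 2. Appendix B contains the proofs.

**Assumption 1** (Boundedness and measurability). *States and actions lie in standard Borel spaces. The proposal, scores, and reward are measurable, and $|R|\le V_{\max}$.*

**Assumption 2** (Sampling rule). *All selectors share $H$, $N$, $\pi_0$, and the law of $s_H$. Given the past, each tuple consists of $N$ independent draws from $\pi_0(\cdot\mid s_h)$. The scores are finite, and the iterates follow (1) with constant $\rho>0$.*

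**Assumption 3** (Range of the score error). *At every state and tuple, and for all $0\le k<K$,*

$$
\max_j\,(f_k-q_k)(j)-\min_j\,(f_k-q_k)(j)\le\varepsilon_Q. \tag{6}
$$

**Theorem 1** (Anonymous, 2026, Theorem 1). *Let Assumptions 1–3 hold and let $K\ge1$. Then*

$$
J(\widehat\pi_{k+1})-J(\widehat\pi_k)\ge-\frac{\rho H\varepsilon_Q^2}{16},\qquad 0\le k<K, \tag{7}
$$

*and*

$$
0\le J_N^\star-J(\widehat\pi_K)\le\frac{H\log N}{\rho K}+\frac{2HV_{\max}}{K}+H\varepsilon_Q+\frac{\rho H(H+K)\varepsilon_Q^2}{32}. \tag{8}
$$

**Why the loss is quadratic.** Under any distribution on the candidates,

$$
4\operatorname{Cov}(f,q)=\operatorname{Var}(f+q)-\operatorname{Var}(f-q).
$$

The only negative term is the variance of the score error. The other term vanishes when $f=-q$ up to a constant, that is, when the learned scores mirror the true ones. This suggests the following worst case.

**Proposition 1** (Optimality of the one-update constant). *For each $H\ge1$, inequality (7) fails on some instance satisfying Assumptions 1–3 if $1/16$ is replaced by a smaller constant.*

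## 5 COMPARISON OF PROOFS

**The original proof.** Table 1 lists what each argument needs. The original proof uses two different KL identities, one for each conclusion, and connects them through a recursion for value changes. Here the single inequality (10) supplies both conclusions.

Table 1: Ingredients of the two proofs of Theorem 1. Lemma numbers refer to Anonymous (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Loss at one tuple | Symmetric-KL identity (Lemma B.2), total-variation estimate, Pinsker's inequality, minimization of a quadratic | Covariance identity (9) |
| Loss over the horizon | Performance difference (Lemma B.1), value-change recursion (Lemma B.3), induction | Induction (10) |
| Progress over updates | Three-point identity, two potentials, finiteness of the KL potential | Integral of (5), reusing (10) |
| Comparison with $J_N^\star$ | Construction of an optimal selector and its state distributions, second use of Lemma B.1 | One sum along a trajectory |
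| Last iterate | Averaging with (7) | Averaging with (7) |

**Proofs for exact values.** The shortest arguments we know for the constant-step rate bound the log-normalizer of the update by the increase in value (Agarwal et al., 2021, Section 5.3; Barua & Khodadadian, 2026, Lemma 2). These address only $\varepsilon_Q=0$. Applied to learned scores, their local estimate gives $\langle p_{k+1}-p_k,f_k\rangle\ge0$, which bounds the true local loss only by $\varepsilon_Q$. To reach Theorem 1, that route must add a separate second-order estimate, such as the Pinsker argument in Table 1. Inequality (10) replaces both the log-normalizer lemma and this additional estimate.

## 6 CONCLUSION

Both guarantees for iterative Q-guided selection follow from differentiating a softmax. A covariance bound controls the value along each update, and the same bound controls the growth of every candidate's probability. As in the original theorem, uniform accuracy of the scores is an assumption. We do not address how to obtain it from finitely many rollouts.

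## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## APPENDIX OVERVIEW

Appendix A records the origins of the ideas used here. Appendix B proves Theorem 1 and Proposition 1 and comments on their scope.

## A EXTENDED RELATED WORK

**Exponential weights in continuous time.** Equation (5) is the replicator equation. Its use for regret bounds, together with interpolation of the discrete iterates, appears in Sorin (2009) and Kwon & Mertikopoulos (2017). The covariance formula for the change in a mean is the selection identity of Price (1970). The variance bound in Step 1 below is Popoviciu's inequality. Comparing a payoff with the *next* iterate, as in Step 2, is in the spirit of the be-the-leader argument (Kalai & Vempala, 2005).

**Policy optimization through local regret.** Even-Dar et al. (2009) convert regret bounds at individual states into a guarantee for a policy. Jonckheere et al. (2025) develop this reduction for episodic problems, including last-iterate bounds with exact values. The sum in Step 3 is the telescoping behind the performance difference identity (Kakade & Langford, 2002). The induction in Step 1 is the policy improvement argument of Howard (1960), with an error term.

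**Other analyses of natural policy gradient.** Liu et al. (2024) use covariance inequalities to bound the statewise improvement of exact updates. Nanda & Chen (2026) work with Bellman operators and averaged Q-functions, and obtain geometric rates in discounted problems using growing step sizes. Kerimkulov et al. (2023) study an entropy-regularized flow and its stability under approximate Q-functions. In Theorem 1, the step size is fixed and arbitrary, and the values are re-evaluated only between updates.

What we add is the polarization bound (9) for an inexact update, and the observation that applying it along the whole path yields both parts of Theorem 1.

## B PROOFS AND THEORETICAL DETAILS

### B.1 Proof of Theorem 1

*Proof.* Write $b=\rho\varepsilon_Q^2/16$. In Steps 1 and 2, the state and tuple are arbitrary, $0\le k<K$, and $0\le t\le1$.

**Step 1: one inequality along the path.** By (6), the entries of $f_k-q_k$ lie within $\varepsilon_Q/2$ of a common number. Their variance under any distribution is therefore at most $\varepsilon_Q^2/4$. Using (5), with moments taken over $j\sim p_{k+t}$,

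$$
\frac{d}{dt}\langle p_{k+t},q_k\rangle
=\rho\operatorname{Cov}(f_k,q_k)
=\frac\rho4\big[\operatorname{Var}(f_k+q_k)-\operatorname{Var}(f_k-q_k)\big]\ge-b. \tag{9}
$$

We show by induction on $h$ that $V_k(s_h)\le V_{k+1}(s_h)+hb$ for all $s_h$. At $h=0$, both values equal $R$. If the claim holds at $h-1$, then at step $h$ we have $q_k\le q_{k+1}+(h-1)b$ entrywise. Integrating (9) from $t$ to $1$ now gives

$$
\boxed{\;\langle p_{k+t},q_k\rangle\le\langle p_{k+1},q_k\rangle+b\le v_{k+1}+hb.\;} \tag{10}
$$

At $t=0$ the left side is $v_k$, so averaging over the tuple completes the induction by (3). Thus (10) holds at every step. The claim at $h=H$, averaged over $s_H$, is (7).

**Step 2: integration over the updates.** For every index $j$, equations (5), (6), and (10) give

$$
\frac1\rho\frac{d}{dt}\log p_{k+t}(j)
\ge q_k(j)-\langle p_{k+t},q_k\rangle-\varepsilon_Q
\ge q_k(j)-v_{k+1}-hb-\varepsilon_Q.
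$$

Integrate over $t\in[0,1]$ and sum over $k=0,\dots,K-1$. The left side becomes $\rho^{-1}\log(Np_K(j))\le\rho^{-1}\log N$. On the right, replacing the term $q_0(j)$ by $q_K(j)$ changes the sum by at most $2V_{\max}$. Hence

$$
\frac1K\sum_{k=1}^K\big(q_k(j)-v_k\big)\le\gamma+hb,
\qquad
\gamma:=\frac{\log N}{\rho K}+\frac{2V_{\max}}K+\varepsilon_Q. \tag{11}
$$

**Step 3: summation along a trajectory.** Run any selector $\pi$, and apply (11) to its state, tuple, and chosen index at step $h$. Then $q_k(j)=V_k(s_{h-1})$. The tuple is drawn from the proposal whichever selector is running, so $\mathbb E_\pi[v_k\mid s_h]=V_k(s_h)$. Also,

$$
\sum_{h=1}^H\mathbb E_\pi\big[V_k(s_{h-1})-V_k(s_h)\big]=J(\pi)-J(\widehat\pi_k).
$$

Taking expectations in (11) and summing over $h$ therefore yields

$$
J(\pi)-\frac1K\sum_{k=1}^KJ(\widehat\pi_k)\le H\gamma+\frac{H(H+1)}2\,b.
$$

By (7), $J(\widehat\pi_k)\le J(\widehat\pi_K)+(K-k)Hb$, and the mean of $K-k$ over $k=1,\dots,K$ is $(K-1)/2$. Consequently,

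$$
J(\pi)-J(\widehat\pi_K)\le H\gamma+\frac{H(H+K)}2\,b.
$$

Taking the supremum over $\pi$ gives the upper bound in (8). The lower bound holds because $\widehat\pi_K$ is itself a selector. □

### B.2 Proof of Proposition 1

*Proof.* Take $K=1$, $\varepsilon_Q>0$, no context, and samples in $\{-1,1\}^H$. At step $h$, let the proposal overwrite coordinate $h$ with a uniform random sign. Set

$$
R(x)=\frac{\varepsilon_Q}4\sum_{i=1}^Hx(i).
$$

Then $J(\widehat\pi_0)=0$ and $Q_h^{\widehat\pi_0}(s_h,a)=\frac{\varepsilon_Q}4\sum_{i\ge h}a(i)$. Choose

$$
Q_{\phi_0}(s_h,a)=Q_h^{\widehat\pi_0}(s_h,a)-\frac{\varepsilon_Q}2\,a(h).
$$

Assumptions 1–3 hold. The candidates drawn at step $h$ differ only in their independent signs $\sigma_j=a^{(j)}(h)$, and their scores equal $-\varepsilon_Q\sigma_j/4$ up to a common constant. With $\theta=\rho\varepsilon_Q/4$, the sign selected by $\widehat\pi_1$ at each step has mean

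$$
m_N=\mathbb E\left[\frac{\sum_j\sigma_je^{-\theta\sigma_j}}{\sum_je^{-\theta\sigma_j}}\right].
$$

The law of large numbers and bounded convergence give $m_N\to-\tanh\theta$ as $N\to\infty$. Since $J(\widehat\pi_1)=H\varepsilon_Qm_N/4$,

$$
\lim_{N\to\infty}\frac{J(\widehat\pi_0)-J(\widehat\pi_1)}{\rho H\varepsilon_Q^2}=\frac1{16}\cdot\frac{\tanh\theta}{\theta}.
$$

The right side tends to $1/16$ as $\theta\to0$. □

### B.3 Scope

**Measurability.** Induction in (2)–(3) shows that $V_k$, $q_k$, and $v_k$ are measurable and bounded in absolute value by $V_{\max}$. These are the only quantities whose expectations over states or tuples are taken in Appendix B.1. All calculus takes place at a fixed state and tuple, so no derivative is exchanged with such an expectation. If training is random, the proof applies to each realization of the scores that satisfies Assumption 3.

**Comparators and transitions.** Inequality (11) holds for every index, so Step 3 also covers selectors that use the entire past. The proof does not depend on the chosen candidate determining the next state, either. For a random transition, $q_k(j)$ is the conditional mean of $V_k(s_{h-1})$. The entrywise inequality in Step 1 survives this averaging, and Step 3 follows from the tower property.
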